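# Hebb Learning of High-Variance Features from Symmetric Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hebb rule with a sigmoid output and linear weight decay starts to learn when the largest input variance $\lambda_1$ passes a threshold. This paper asks how much of that variance the learned feature carries. We treat the averaged rule with an odd sigmoid and a symmetric log-concave input of any dimension. Suppose the principal components are independent, $\lambda_1$ is above threshold, and the initial weight vector is not orthogonal to the first principal axis. Then every limiting feature has variance at least $2\lambda_1/3$, and all components with variance below $\lambda_1/2$ are suppressed. Both constants are optimal. Without independence, every nonzero stable feature has variance at least $\lambda_1/3$, provided the sigmoid has a log-concave derivative, as tanh does. For the step function we obtain a further optimal bound: every local maximum of the input's mean absolute deviation is at least $\sqrt{2/3}$ times the global maximum.

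## 1 Introduction

Hebb learning lets a neuron select a feature of its input without supervision. For a linear neuron with normalized weights, the feature is the first principal component [11]. Peper and Noda [12] instead keep the weights bounded by a sigmoid $S$ and a decay constant $c>0$. Averaged over the input $\mathbf x$, their rule with zero bias is

$$\dot{\mathbf w}=\mathrm E[\mathbf x\,S(\mathbf x^T\mathbf w)]-c\mathbf w. \tag{1}$$

They measure information by variance, and show that learning is switched on when the largest variance $\lambda_1$ exceeds $c/S'(0)$. This shows that the *input* contains an information-rich feature. It does not show that the neuron selects one. They suggest that the first principal component is learned when the input is symmetric about its principal axes.

Nonlinear Hebb rules are known to respond to more than variance [14]. On whitened inputs they can find independent components [4], and with polynomial nonlinearities they can converge to subdominant tensor eigenvectors [10]. For $S=\tanh$ and $c=1$, the stationary points of (1) are the fixed points of the EM algorithm for a symmetric two-Gaussian mixture. Global results are available there when the data are a mixture of two Gaussian or two rotation-invariant log-concave densities [13, 15]. For the step function, (1) locally maximizes the mean absolute deviation, the objective of $L_1$ principal component analysis [6]. On finite data sets that objective can be approximated within $\sqrt{2/\pi}$ by semidefinite programming [7]. We know of no earlier guarantee for every feature that (1) can learn from a general symmetric log-concave input.

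This paper gives such guarantees, with constants that do not depend on the dimension, on $c$, or on the steepness of $S$. It also settles the suggestion in [12] for independent symmetric log-concave components. The suggestion is correct if $\lambda_1>2\lambda_2$, and it can fail at every smaller ratio.

Section 2 fixes the assumptions. Section 3 treats independent components, and section 4 drops independence. The examples in section 5 test the constants, and section 6 discusses what remains open.

## 2 The Neuron and its Input

We assume the following throughout, except where the step function is named.

C1. $S$ is odd, continuously differentiable, and not identically zero.

C2. $S'$ is nonincreasing on $[0,\infty)$ and tends to $0$ at infinity.

C3. The input $\mathbf x\in\mathbb R^n$ has an even, log-concave density.

Condition C3 covers centered Gaussian, Laplace and logistic inputs, and uniform inputs on origin-symmetric convex bodies. The covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$, which we use as coordinate axes. The variance of the feature selected by $\mathbf w\ne\mathbf 0$ is

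$$\lambda(\mathbf w)=\mathrm E[(\mathbf x^T\mathbf w)^2]/\|\mathbf w\|^2 .$$

Rule (1) is gradient descent on

$$J(\mathbf w)=\tfrac c2\|\mathbf w\|^2-\mathrm E[T(\mathbf x^T\mathbf w)],\qquad T(z)=\int_0^zS .$$

Trajectories are bounded because $S$ is sublinear. The limit points of a trajectory therefore form a connected set of stationary points on which $J$ is constant. We call a stationary point *stable* if the Hessian of $J$ is positive semidefinite there, that is,

$$\mathrm E[\mathbf x\mathbf x^TS'(\mathbf x^T\mathbf w)]\preceq cI. \tag{2}$$

This includes every local minimum of $J$.

We use three classical facts. Here and below, $U$ is uniform on $[-1,1]$ and independent of the other variables.

F1. Log-concavity is preserved by marginals and independent sums. The tail function of a log-concave variable is log-concave [2].

F2. A symmetric unimodal variable has the form $X=RU$ with $R\ge0$, and independent sums of such variables are symmetric unimodal. If $\mathrm E[X^2]\le z^2/3$, Gauss's inequality gives $\mathrm P(|X|\le t)\ge\min(t/z,\,2/3)$ [2].

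F3. If $X$ is symmetric log-concave and $L$ is a Laplace variable of the same variance, then $\mathrm E[g(X^2)]\le\mathrm E[g(L^2)]$ for convex $g$. This is the two-crossing argument of [5]: the density of $|X|$ exceeds that of $|L|$ only on an interval. In particular, $\mathrm E[X^4]\le6(\mathrm E[X^2])^2$ and $\mathrm E[X^2]\le2(\mathrm E|X|)^2$.

A *bell function* is a bounded even function that is nonincreasing on $[0,\infty)$ and tends to $0$. Such functions are mixtures of indicators of symmetric intervals. By F2, they remain bell functions after convolution with a symmetric unimodal density. The derivative $S'$ is a bell function.

## 3 Inputs with Independent Components

To compare the growth rates of the weights, we use the zero-bias transform of Goldstein and Reinert [3]. Let $X$ be symmetric with variance $\sigma^2$. Its transform $X^*$ is the symmetric unimodal variable defined by

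$$\mathrm E[Xg(X)]=\sigma^2\,\mathrm E[g'(X^*)].$$

We put $0^*=0$. If $f$ is the density of $|X|$, then $|X^*|$ has density $f^*(t)=\sigma^{-2}\int_t^\infty sf(s)\,ds$. Hence

$$\mathrm P(|X^*|>t)=\sigma^{-2}\,\mathrm E[\,|X|(|X|-t)_+],\qquad \mathrm E[(X^*)^2]=\frac{\mathrm E[X^4]}{3\sigma^2}. \tag{3}$$

For $X=RU$ with $R>0$, this gives

$$\mathrm P(|X^*|\le t)=\frac{\mathrm E[R^2\phi(t/R)]}{\mathrm E[R^2]}, \tag{4}$$

where $\phi(y)=(3y-y^3)/2$ for $y\le1$ and $\phi(y)=1$ for $y>1$.

A Gaussian variable equals its own transform in distribution. The following lemma limits the discrepancy for other log-concave variables.

**Lemma 1.** Let $X$ be symmetric log-concave, let $f$ be the density of $|X|$, and let $F$ and $F^*$ be the distribution functions of $|X|$ and $|X^*|$. Then

$$|F^*(t)-F(t)|\le\tfrac12\,tf(t)\qquad(t>0).$$

*Proof:* Write $X=RU$, so that $f(t)=\mathrm E[R^{-1};R>t]$. The function $m(R)=\min(1,3t/(2R))$ is nonincreasing, while $R^2$ is increasing. By (4) and Chebyshev's association inequality,

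$$F^*(t)\le\frac{\mathrm E[R^2m(R)]}{\mathrm E[R^2]}\le\mathrm E[m(R)]\le F(t)+\tfrac12tf(t).$$

For the lower bound, put

$$\rho(t)=\sigma^2(1-F(t))-\mathrm E[(|X|-t)_+^2].$$

Then $\rho(0)=\rho(\infty)=0$. By (3),

$$\sigma^2\left[F^*(t)-F(t)+\tfrac12tf(t)\right]=\rho(t)-\tfrac12t\rho'(t). \tag{5}$$

Where $f(t)>0$, we have

$$\rho'(t)=f(t)\left[2\int_0^\infty s\,\frac{f(t+s)}{f(t)}\,ds-\sigma^2\right].$$

Both factors are nonincreasing, the second by log-concavity. Thus $\rho$ first rises and then falls, so $\rho\ge0$. This proves that (5) is nonnegative when $\rho'(t)\le0$. If $\rho'(t)>0$, then $\rho'$ is nonincreasing on $[0,t]$. Hence $\rho(t)\ge t\rho'(t)$, and (5) is again nonnegative. □

Since $tf(t)\le F(t)$, every bell function $k$ satisfies

$$\tfrac12\mathrm E[k(X)]\le\mathrm E[k(X^*)]\le\tfrac32\mathrm E[k(X)]. \tag{6}$$

Applying (6) separately to two competing components would cost a factor 3. The next lemma shows that the two extremes cannot occur together.

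**Lemma 2.** Let $A$ and $B$ be independent and symmetric log-concave (or zero), and let $k$ be a bell function. With the transforms taken independent of the other variables,

1. $\mathrm E[k(A+B^*)]\le2\,\mathrm E[k(A^*+B)]$.
2. $\mathrm E[k((A+B)^*)]\le\tfrac32\,\mathrm E[k(A^*+B)]$.

*Proof:* If $A$ or $B$ is zero, use (6). Otherwise it suffices to let $k$ be the indicator of $[-t,t]$. Write

$$P=\mathrm P(|A+B|\le t),\quad P_A=\mathrm P(|A^*+B|\le t),\quad P_B=\mathrm P(|A+B^*|\le t),$$

and let $p_A,p_B,p_{A+B}$ denote densities.

*Part 1.* The function $g(a)=\mathrm P(|a+B|\le t)$ is a Lipschitz bell function. Integrating Lemma 1 against $-g'$ gives $|P_A-P|\le d_A/2$, where

$$d_A=-\mathrm E[Ag'(A)]=2\int a\,p_A(a)p_B(t-a)\,da\ge0 .$$

Likewise $|P_B-P|\le d_B/2$, where

$$d_B=2\int(t-a)\,p_A(a)p_B(t-a)\,da\ge0 .$$

By unimodality, $d_A+d_B=2t\,p_{A+B}(t)\le P$. Therefore

$$2P_A\ge2P-d_A\ge P+d_B\ge P_B .$$

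*Part 2.* Scale so that $Z=A+B$ has variance $1/3$, and put $s=3\mathrm E[A^2]$. The defining identity of the transform gives

$$\mathrm P(|Z^*|\le t)=sP_A+(1-s)P_B .$$

For $s\ge1/2$ the claim follows from part 1, so let $s<1/2$.

The function $y\mapsto y\,\phi(t/\sqrt y)$ is concave. By (4) and Jensen's inequality, $\mathrm P(|Z^*|\le t)\le\phi(t)$. Since $P_A$ is nondecreasing in $t$, it remains to prove

$$P_A\ge t(1-t^2/3)\qquad(0<t\le1). \tag{7}$$

Suppose first that $t^2\ge3s/2$. By (3) and F3, the variance of $A^*+B$ is at most $(1+s)/3$. Gauss's inequality gives $P_A\ge\min(t/\sqrt{1+s},\,2/3)$. This implies (7), because $(1+s)^{-1/2}\ge1-s/2\ge1-t^2/3$ and $t(1-t^2/3)\le2/3$.

Now suppose that $t^2<3s/2$. By F2, $B+tU$ is distributed as $RU$ with

$$\mathrm E[R^2]=y:=1-s+t^2 .$$

Let $f^*$ be the density of $|A^*|$. The function $f^*(\sqrt{\,\cdot\,})$ is convex, since the density of $|A|$ is nonincreasing. Jensen's inequality gives

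$$P_A=t\,\mathrm E[f^*(R|U|)]\ge t\,\mathrm E[f^*(\sqrt y\,|U|)]=t\,y^{-1/2}\,\mathrm P(|A^*|\le\sqrt y).$$

The expression $|A|(|A|-\sqrt y)_+$ is convex in $A^2$. By (3) and F3, with $\beta=\sqrt{6y/s}$,

$$\mathrm P(|A^*|>\sqrt y)\le(1+\beta/2)e^{-\beta}\le\frac{6}{5\beta^2}=\frac s{5y}.$$

Here we used that $\beta^2(1+\beta/2)e^{-\beta}$ has maximum $1.155\ldots$, attained at $\beta=(1+\sqrt{17})/2$.

Thus $P_A/t\ge y^{-1/2}-\frac s5y^{-3/2}$. The right side is convex in $y$ on $[s,\infty)$, an interval containing both our $y$ and $1$. Its tangent at $1$ yields

$$P_A/t\ge1-\tfrac12t^2+\tfrac3{10}s(1-s+t^2).$$

So (7) follows if $9s(1-s+t^2)\ge5t^2$. This inequality is affine in $t^2$, and it holds at both $t^2=0$ and $t^2=3s/2$. □

Assume now that the coordinates $x_1,\dots,x_n$ are independent. Let $N_j(\mathbf w)$ be the value of $\mathrm E[S'(\mathbf x^T\mathbf w)]$ after $x_j$ is replaced by $x_j^*$. It is positive and continuous in $\mathbf w$. Rule (1) becomes

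$$\dot w_j=(\lambda_jN_j(\mathbf w)-c)\,w_j. \tag{8}$$

Put $Z=\mathbf x^T\mathbf w$. Lemma 2 gives

$$N_j\le2N_1,\qquad \mathrm E[S'(Z^*)]\le\tfrac32N_1. \tag{9}$$

For the first inequality, with $j\neq1$, take $A=w_1x_1$ and $B=w_jx_j$, and convolve $S'$ with the remaining terms of $Z$. For the second, take $B=Z-w_1x_1$.

**Theorem 1.** Let C1–C3 hold, and let the principal components $x_j$ be independent. Suppose that $\lambda_1S'(0)>c$ and $w_1(0)\ne0$.

1. Every limit point of the trajectory is nonzero and satisfies $\lambda(\mathbf w)\ge\frac23\lambda_1$. The same bound holds at every nonzero stable stationary point.
2. If $\lambda_j<\lambda_1/2$, then $|w_j/w_1|$ tends to $0$ monotonically and exponentially fast.
3. If $\lambda_1>2\lambda_2$, the trajectory converges to a nonzero multiple of $\mathbf u_1$.

*Proof:* We first exclude $\mathbf 0$ as a limit point. At a stationary point,

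$$J=\mathrm E[\tfrac12ZS(Z)-T(Z)]\le0,$$

by concavity of $S$ on $[0,\infty)$. Equality forces $S$ to be linear on the support of $Z$. In that case $N_1=S'(0)$, because $x_1^*$ takes its values in the support of $x_1$. If $\mathbf 0$ were a limit point, $J$ would vanish at all limit points. Then $N_1\to S'(0)$ along the trajectory, and (8) would make $w_1$ unbounded.

At a nonzero stationary point we have $c\|\mathbf w\|^2=\mathrm E[ZS(Z)]$. By (9),

$$c=\lambda(\mathbf w)\,\mathrm E[S'(Z^*)]\le\tfrac32\lambda(\mathbf w)N_1 .$$

If $w_1\ne0$, then (8) gives $c=\lambda_1N_1$. If $w_1=0$ and the point is stable, then (2) gives $c\ge\lambda_1N_1$. In both cases $\lambda(\mathbf w)\ge\frac23\lambda_1$.

It remains to treat limit points with $w_1=0$. Along the trajectory $w_1$ never vanishes, and (8) gives

$$\left(\frac{w_j}{w_1}\right)^{\!\cdot}=(\lambda_jN_j-\lambda_1N_1)\,\frac{w_j}{w_1}. \tag{10}$$

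Let $\lambda_j<\frac23\lambda_1$. On the hyperplane $w_1=0$ we have $N_1=\mathrm E[S'(Z)]$, so (6) gives $N_j\le\frac32N_1$. The coefficient in (10) is therefore negative on this hyperplane. By compactness, there is $\delta>0$ such that it is negative along the trajectory whenever $|w_1|\le\delta$.

The ratio $|w_j/w_1|$ can thus increase only while $|w_1|>\delta$, and so it stays bounded. A limit point with $w_1=0$ consequently has $w_j=0$ for all such $j$. This proves part 1.

By (9), the coefficient in (10) is at most $-(\lambda_1-2\lambda_j)N_1$. Since $N_1$ is bounded away from zero along the trajectory, part 2 follows.

If $\lambda_1>2\lambda_2$, all limit points have the form $\alpha\mathbf u_1$ with $\alpha\ne0$ and $\mathrm E[x_1S(\alpha x_1)]/\alpha=c$. The left side is strictly decreasing in $|\alpha|$ wherever it is below $\lambda_1S'(0)$. There are thus just two such points, and connectedness of the limit set proves part 3. □

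## 4 Inputs with Dependent Components

Without independence, (8) is not available. We work instead with the mean absolute deviation

$$M(\mathbf v)=\mathrm E|\mathbf x^T\mathbf v| .$$

The next lemma says that this norm cannot be too flat in any direction. Up to unspecified absolute constants, comparisons between central sections and moments are standard for convex bodies [9]. Here we need the exact constant.

**Lemma 3.** Let $\mathbf x$ satisfy C3, and let $\mathbf u\neq\mathbf 0$. Denote by $M_1$ and $M_2$ the first and second derivatives of $s\mapsto M(\mathbf u+s\mathbf v)$ at $s=0$. Then

$$M(\mathbf v)^2\le M_1^2+\tfrac32M(\mathbf u)M_2. \tag{11}$$

*Proof:* Equality holds if $\mathbf v$ is a multiple of $\mathbf u$. Otherwise let $p$ be the joint density of $(\mathbf x^T\mathbf u,\mathbf x^T\mathbf v)$.

*Reduction to a convex body.* By Ball's theorem [1], the planar set

$$K=\Big\{\mathbf y:\ 3\int_0^\infty r^2p(r\mathbf y)\,dr\ge1\Big\}$$

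is a symmetric convex body. In polar coordinates, $\int_Kg=\int gp$ for every function $g$ that is positively homogeneous of degree one. We may therefore replace $p$ by Lebesgue measure on $K$. Inequality (11) is unaffected by multiplying the measure by a constant, or by a linear change of coordinates.

Keep the first coordinate, and call it $z$. Using a supporting line, choose the second coordinate $y$ so that $K$ contains $(0,\pm1)$ and lies in $|y|\le1$. The original second coordinate becomes a linear function $W(z,y)$. With $K_+=K\cap\{z>0\}$,

$$M(\mathbf u)=2\int_{K_+}z,\qquad M_1=2\int_{K_+}W,\qquad M(\mathbf v)=2\int_{K_+}|W|,$$

and $M_2=2\int_{-1}^1W(0,y)^2\,dy$. The second derivative exists because the radial function of $K$ is continuous.

*Reduction to a parallelogram.* For $|\theta|\le1$, let $\Pi$ be the symmetric parallelogram with right half

$$\Pi_+=\{|y|\le1,\ 0<z\le b(1+\theta y)\}.$$

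Choose $b=b(\theta)$ so that $\int_{\Pi_+}z=\int_{K_+}z$. Put

$$r_K(s)=\sup\{z:(z,sz)\in K\},\qquad \Delta=(r_K^3-r_\Pi^3)/3,$$

with $r_\Pi$ defined in the same way. For $g$ homogeneous of degree one,

$$\int_{K_+}g-\int_{\Pi_+}g=\int g(1,s)\Delta(s)\,ds .$$

In particular $\int\Delta=0$. The set $I=\{\Delta>0\}$ consists of the slopes $y/z$ of the points of $K_+\cap\{z>b(1+\theta y)\}$. The latter set is convex, so $I$ is an interval.

For $\theta=1$, the segment from any such point to $(0,-1)$ shows that $I$ is empty or unbounded below. Hence $\int s\Delta\le0$. Symmetrically, $\int s\Delta\ge0$ for $\theta=-1$. By continuity we can choose $\theta$ with $\int s\Delta=0$. Then $K$ and $\Pi$ have the same $M(\mathbf u)$, $M_1$ and $M_2$.

Unless $\Delta=0$ almost everywhere, the two vanishing moments force $I$ to be a bounded interval. Let $\ell$ be the affine function agreeing with $|W(1,s)|$ at its endpoints. By convexity, $|W(1,s)|-\ell(s)$ is nonpositive on $I$ and nonnegative outside $I$. Thus $\int|W(1,s)|\Delta(s)\,ds\le0$. Passing from $K$ to $\Pi$ can therefore only increase the left side of (11).

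*The parallelogram.* After a linear change of coordinates, $\Pi$ is the square $[-1,1]^2$ and $\mathbf u=(1,\theta)$ with $0\le\theta\le1$. Normalize the measure so that

$$M(1,s)=M(s,1)=1+s^2/3\qquad(|s|\le1).$$

Then

$$M_1=(1-\theta^2/3)v_1+\tfrac23\theta v_2,\qquad \tfrac32M(\mathbf u)M_2=(1+\theta^2/3)(v_2-\theta v_1)^2 .$$

By homogeneity it suffices to consider $\mathbf v=(1,s)$ and $\mathbf v=(s,1)$ with $|s|\le1$.

In the first case, $M(\mathbf v)-M_1=(s-\theta)^2/3$ and $M(\mathbf v)+M_1\le8/3$. Their product is at most $(s-\theta)^2$, which gives (11).

In the second case, nine times the right side of (11) minus nine times its left side equals

$$(s-\theta)^2(3-s^2-2s\theta)+4\theta^2(1-s\theta)^2,$$

which is nonnegative. □

For $S=\operatorname{sign}$, the energy is $J=\frac c2\|\mathbf w\|^2-M(\mathbf w)$. Its minimum along a unit direction $\mathbf u$ is $-M(\mathbf u)^2/(2c)$. The local minima of $J$ thus correspond to the local maxima of $M$ on the unit sphere.

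**Theorem 2.** Under C3, every local maximizer $\mathbf u$ of $M$ on the unit sphere satisfies

$$M(\mathbf u)\ge\sqrt{2/3}\,\max_{\|\mathbf v\|=1}M(\mathbf v),\qquad \lambda(\mathbf u)\ge\tfrac49\lambda_1 .$$

*Proof:* Let $\mathbf v$ be a unit vector and put $\alpha=\mathbf u^T\mathbf v$. Homogeneity and the first- and second-order conditions for a maximum give

$$M_1=\alpha M(\mathbf u),\qquad M_2\le(1-\alpha^2)M(\mathbf u).$$

Lemma 3 yields $M(\mathbf v)^2\le\frac32M(\mathbf u)^2$. Finally, F2 gives $\lambda(\mathbf u)\ge\frac43M(\mathbf u)^2$, and F3 gives $M(\mathbf u_1)^2\ge\lambda_1/2$. □

To return to smooth sigmoids, we use the familiar description of a sigmoid neuron as a threshold unit with noise. Suppose $S'$ is log-concave. Then $S$ is bounded, and after rescaling $S$ and $c$ we may assume $S(\infty)=1$. If $\xi$ has density $S'/2$, then $S(z)=\mathrm E[\operatorname{sign}(z+\xi)]$. For $\xi$ independent of $\mathbf x$, the enlarged input $(\mathbf x,\xi)$ again satisfies C3.

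**Theorem 3.** Let C1–C3 hold, and let $S'$ be log-concave. Then every nonzero stable stationary point of (1) satisfies $\lambda(\mathbf w)\ge\lambda_1/3$.

*Proof:* The function $H(\mathbf w)=\mathrm E|\mathbf x^T\mathbf w+\xi|$ has gradient $c\mathbf w$ at our point. By (2), its Hessian there is at most $cI$. Put

$$r=\|\mathbf w\|,\quad Z=\mathbf x^T\mathbf w,\quad \sigma^2=\mathrm E[Z^2],\quad Q=\mathrm E[ZS(Z)]=cr^2,$$

$$D=H(\mathbf w),\quad q=Q/D,\quad \alpha=\mathbf u_1^T\mathbf w/r .$$

Apply Lemma 3 to $(\mathbf x,\xi)$, with base vector $(\mathbf w,1)$ and direction $(r\mathbf u_1,\gamma)$, for any real $\gamma$. The function to be differentiated is

$$s\mapsto(1+s\gamma)\,H\!\left(\frac{\mathbf w+sr\mathbf u_1}{1+s\gamma}\right).$$

Consequently,

$$M_1=\alpha Q+\gamma(D-Q),\qquad M_2\le c\|r\mathbf u_1-\gamma\mathbf w\|^2=Q\,[1-\alpha^2+(\alpha-\gamma)^2].$$

Jensen's inequality and F3 give $(\mathrm E|rx_1+\gamma\xi|)^2\ge r^2\lambda_1/2$. Inserting these bounds into (11) and minimizing over $\gamma$, we obtain

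$$r^2\lambda_1\le3QD\left[1-\alpha^2+\frac{\alpha^2}{1-q/2+q^2}\right].$$

Since $\sigma^2=r^2\lambda(\mathbf w)$, it suffices to prove

$$\kappa:=QD/\sigma^2\le\min(1,\ 1-q/2+q^2). \tag{12}$$

Both $zS(z)$ and $\mathrm E|z+\xi|$ are concave functions of $z^2$. With $a=S(\sigma)\in(0,1]$, Jensen's inequality gives

$$Q\le\sigma a,\qquad D\le\mathrm E|\sigma+\xi|=\sigma+\int_\sigma^\infty(1-S(z))\,dz .$$

By F1 the function $1-S(z)=\mathrm P(|\xi|>z)$ is log-concave, so it is at most $(1-a)^{z/\sigma}$ for $z\ge\sigma$. Using $-\log(1-a)\ge2a/(2-a)$, we find

$$D\le\frac\sigma a\left[1-\frac{a(1-a)}2\right].$$

It follows that

$$\kappa\le1-\frac{a(1-a)}2,\qquad \kappa a^2\le\frac{\kappa\sigma^2}{D^2}=q=\frac{Q^2}{\kappa\sigma^2}\le\frac{a^2}\kappa .$$

The right side of (12) is always at least $15/16$, so assume $\kappa>15/16$. Then $a(1-a)<1/8$, and hence $a>5/6$ or $a<1/6$.

In the first case $q>1/2$, and the right side of (12) equals $1$. In the second case $q\le\frac{16}{15}a^2\le a(1-a)$, so $\kappa\le1-q/2$. This proves (12). □

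## 5 Examples

All examples are two-dimensional and symmetric about both axes. Unless stated otherwise, $S$ is any bounded sigmoid satisfying C1 and C2, such as tanh.

For small $c$, each axis carries a stationary point $\alpha\mathbf u_j$ with $\alpha>0$, and $\alpha\to\infty$ as $c\to0$. The Hessian there is diagonal, and its radial entry is positive. For independent components, its other entry is

$$\lambda_j\mathrm E[S'(\alpha x_j^*)]-\lambda_i\mathrm E[S'(\alpha x_j)]\qquad(i\ne j). \tag{13}$$

This is the stability calculation of [4], with unequal variances. As $c\to0$, the ratio of the two expectations tends to the ratio of the densities of $x_j^*$ and $x_j$ at zero. That ratio is $3/2$ for a uniform variable and $1/2$ for a Laplace variable.

*The constant $2/3$ is optimal.* Let $x_2$ be uniform and independent of $x_1$, with $\frac23\lambda_1<\lambda_2<\lambda_1$. For small $c$, (13) is positive at $\alpha\mathbf u_2$. An open set of initial weights then learns the second principal component, whose variance can be arbitrarily close to $\frac23\lambda_1$.

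*The constant $1/2$ is optimal.* Let $x_1$ be Laplace and independent of $x_2$, with $\lambda_1/2<\lambda_2<\lambda_1$. For small $c$, (13) is negative at $\pm\alpha\mathbf u_1$. These points are saddles, so only a null set of initial weights learns the first principal component. Both examples contradict the suggestion in [12].

*The constant $\sqrt{2/3}$ is optimal.* For the uniform input on $[-1,1]\times[-b,b]$, we have $M(1,s)=\frac12(1+b^2s^2/3)$ for small $s$. Thus $(1,0)$ is a strict local maximizer on the circle whenever $b^2<3/2$, while $M(0,1)=bM(1,0)$.

*The bound $2/3$ needs independence.* Let the density of $(y,z)$ be proportional to $\exp(-\max(|y|,|z|/b))$ on $|y|\le3$. Letting $c\to0$ in (2) shows that the stationary point on the $y$-axis is stable for small $c$ if $2b^2<3-21e^{-3}$. On the other hand,

$$\frac{\mathrm E[z^2]}{\mathrm E[y^2]}=b^2\,\frac{8-53e^{-3}}{8-95e^{-3}},$$

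which approaches $1.602\ldots$ as $b$ approaches that limit. The constant in Theorem 3 therefore cannot be raised to $5/8$.

*Some shape condition is needed.* Let $S=\tanh$, and fix a symmetric $x_2$ with $\lambda_2>c$. Let $x_1$ be symmetric and independent of $x_2$, with a fixed variance $\lambda_1>\lambda_2$ but with $\mathrm E|x_1|\to0$. Such variables are eventually not log-concave. A global minimizer of $J$ stays away from $\mathbf 0$, since $J$ takes a fixed negative value on the second axis. Stationarity gives $|w_1|\le\mathrm E|x_1|/c\to0$. Hence $\lambda(\mathbf w)\to\lambda_2$, however large $\lambda_1$ is.

## 6 Discussion

The learning threshold of (1) responds to the largest variance in the input, whereas the learned direction also depends on the shape of the distribution. For symmetric log-concave inputs, and the sigmoids treated here, the mismatch is bounded independently of dimension. With independent components its size is known exactly: the neuron can lose a third of the largest variance, and it discards every component with less than half of it.

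The constant in Theorem 3 is not claimed to be optimal. The best constant lies between $1/3$ and $5/8$, and determining it remains open. Our proofs also use symmetry of the input and of the sigmoid, and they concern the averaged rule. Skewed inputs, a nonzero bias, and the networks with inhibitory connections proposed in [12] and related to those of [8] require further analysis.
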